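# A Square-Root Law for the Largest Safe Gain in Nash Bargaining Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Nash bargaining rates of elastic connections can be computed by letting each link adjust a price, with constant gain, in proportion to its excess load. We determine, up to absolute constants, how large the gain can be when updates are synchronous and feedback is not delayed. Consider all networks with routes of at most $h\ge2$ links, residual capacities at most $C$, excess peak rates at most $D$, and fair excess rates at most $\xi\le\min\{C,D\}$. The largest gain that gives global convergence on all of them has order $1/(hC\min\{C,\sqrt{\xi D}\})$, whatever the number of users. The obstruction is a network with an attracting limit cycle, which can occur at an arbitrarily small fraction of the gain allowed by linearization. We also find two exact constants. With no bound on peak rates, the threshold is $2/(hC^2)$ when fair rates are unrestricted, and it tends to $4/(hC^2)$ as $\xi/C\to0$.**

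***Index Terms*—Bandwidth allocation, dual algorithm, elastic traffic, limit cycle, Nash bargaining solution, step size.**

## I. INTRODUCTION

An elastic connection is guaranteed a minimum rate and can use more bandwidth up to a peak rate. Yaïche, Mazumdar, and Rosenberg [13] proposed dividing the spare capacity according to the Nash bargaining solution (NBS). They computed it by a link price recursion with a constant gain $\gamma$, and proved convergence for $\gamma<2/K$, where

$$K=\sqrt L\,\sum_i(\mathrm{PR}_i-\mathrm{MR}_i)^2N(i).$$

Here $L$ is the number of links, and connection $i$ has peak rate $\mathrm{PR}_i$, minimum rate $\mathrm{MR}_i$, and $N(i)$ links on its route.

Under this rule every new connection lowers the gain at every link. Three questions follow: 1) whether the gain must shrink as users are added; 2) whether it may be raised until the NBS loses local stability; and 3) if neither is true, what sets the limit.

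Earlier global convergence conditions for this recursion rest on a Lipschitz constant for the gradient of the dual function. Low and Lapsley [9] bound this constant through the longest route and the largest number of users on a link. Yu and Neely [14] use the ratio of a squared constraint norm to a strong concavity modulus. Beck *et al.* [2] obtain locally computable gains for an accelerated method. For $N$ users with excess peak rate $D$ on one link, all these gains are $O(1/(ND^2))$. Lin, Shroff, and Srikant [8] keep a constant gain while the population varies, but prove connection-level stability rather than convergence of rates. The market results of [3] concern a multiplicative update.

A second approach is to linearize at the equilibrium. It gives scalable local conditions for dual algorithms [6], [7], [11], and the cycles that appear once local stability is lost have been studied in [1] and [12]. In our setting, linearization permits any $\gamma<2/(hC\xi)$.

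In this paper, we show that for synchronous updates without delay, and $h\ge2$, the worst-case limit has order

$$\frac{1}{hC\min\{C,\sqrt{\xi D}\}}.$$

Thus the number of users imposes no penalty. On the other hand, for $D\le C$, linearization overstates the usable gain by a factor of order $\sqrt{D/\xi}$. The example that shows this can be built on two links, which take turns at having their prices collapse to zero and jump. With one more link, it fails even from the zero initial prices suggested in [13].

The closest earlier example is due to Meng *et al.* [10]. They show that gradient descent for logistic regression can have stable cycles at any fraction of the local stability limit. As they do, we close a trajectory into a cycle by tuning the size of a jump. Here the jump must be supplied by users with bounded peak rates, and we match the resulting bound with a convergence theorem in all four parameters.

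Section II gives the model and the main results. Section III proves the convergence bound, and Section IV constructs the example. Section V treats the two exact constants. One longer proof is placed in the Appendix.

## II. BASIC FRAMEWORK

Each user has a nonempty set of links as its route, and each link carries at least one user. Let $A$ be the link–route incidence matrix. We write $l\in i$, or $i\in l$, when user $i$ crosses link $l$.

All rates are measured above the guaranteed minimum. Let $d_i=\mathrm{PR}_i-\mathrm{MR}_i\in(0,\infty)$, and let $c_l>0$ be the capacity left on link $l$ after the guarantees. User $i$ has a budget $B_i\ge1$. The symmetric problem has $B_i=1$. The NBS is the unique maximizer $x^*$ of $\sum_iB_i\ln x_i$ subject to $0<x\le d$ and $Ax\le c$.

Link prices $\mu\ge0$ determine rates and loads by

$$u_i=\frac1{B_i}\sum_{l\in i}\mu_l,\qquad x_i=g_i(u_i),\qquad y=Ax,$$

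where $g_i(u)=1/\max\{1/d_i,u\}$ for real $u$. We often use the fact that $1/g_i$ is nondecreasing and 1-Lipschitz. The price recursion is

$$\mu_l^{(k+1)}=\Big[\mu_l^{(k)}+\gamma\big(y_l^{(k)}-c_l\big)\Big]^+. \tag{1}$$

For unit budgets this is the algorithm of [13]. The fixed point equations of (1) are the Kuhn–Tucker conditions. Hence a fixed point exists, and every fixed point gives the rates $x^*$ [13, Props. 3.1 and 5.1].

*Definition 2.1:* Let $h\ge2$ be an integer, $0<C<\infty$, $0<D\le\infty$, and $0<\xi\le\min\{C,D\}$. The class $\mathcal N(h,C,D,\xi)$ consists of all networks, of any size, in which

$$N(i)\le h,\qquad c_l\le C,\qquad d_i\le D,\qquad x_i^*\le\xi$$

for all $i$ and $l$. A gain $\gamma>0$ is *safe* if $x^{(k)}\to x^*$ for every network in the class and every $\mu^{(0)}\ge0$. Let $\gamma^*$ be the supremum of the safe gains.

*Remark 2.1:* Multiplying capacities and rates by $\lambda$, prices by $1/\lambda$, and the gain by $1/\lambda^2$ preserves (1). For $\lambda\le1$ the scaled network stays in its class. Any behavior found in a class at one gain therefore occurs in it at every larger gain.

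We now state the main results.

***Theorem 2.1:*** *Let $R=\min\{C,\sqrt{\xi D}\}$. In the class $\mathcal N(h,C,D,\xi)$:*

1. *Every $\gamma\le1/(3hCR)$ is safe.*
2. *For every $\gamma\ge144/(hCR)$, some network has an attracting periodic orbit with nonconstant rates, and on some network the rates fail to converge from $\mu^{(0)}=0$. Both networks have unit budgets.*
3. *If $\gamma<2/(hC\xi)$, then on every network $x^{(k)}\to x^*$ from all prices close enough to a fixed point.*

When $R>72\xi$, the ranges in 2) and 3) overlap. A limit cycle then coexists with a locally attracting NBS.

***Theorem 2.2:*** *Let $E=\min\{C,D\}$.*

1. *Let $\xi=E$, so that the fair rates are unrestricted. Then $\gamma^*\ge2/(hCE)$. Equality holds if $C/E$ is an integer, and in particular if $D\ge C$.*
2. *If $D=\infty$, then*
$$\frac{4}{1+8\xi/C}\le\gamma^*hC^2\le4.$$

## III. GAINS THAT GUARANTEE CONVERGENCE

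In this section, link $l$ may have its own gain $\gamma_l>0$. Put $\Gamma=\mathrm{diag}(\gamma_l)$ and

$$\Theta_i=\frac1{B_i}\sum_{l\in i}\gamma_lc_l,\qquad \eta_i=\frac1{B_i}\sum_{l\in i}\gamma_lc_l^2.$$

### A. Comparison with the Equilibrium

Choose a fixed point $\mu^*$. Since $1/g_i$ is nondecreasing and 1-Lipschitz, for each $\mu$ there is a matrix $S=\mathrm{diag}(S_i)$ with

$$x^*-x=SA^T(\mu-\mu^*),\qquad 0\le S_i\le x_ix_i^*/B_i. \tag{2}$$

Let $H=\Gamma^{1/2}ASA^T\Gamma^{1/2}$, and let $H^{(k)}$ be its value at $\mu^{(k)}$. Norms are Euclidean or spectral. The next two lemmas are forms of the standard Fejér argument and the Schur test.

***Lemma 3.1:*** *If $\|H^{(k)}\|\le\theta<2$, then iteration $k$ does not increase $\|\Gamma^{-1/2}(\mu-\mu^*)\|$. If this holds with the same $\theta$ for all $k\ge1$, then $x^{(k)}\to x^*$.*

*Proof:* Let $e=\Gamma^{-1/2}(\mu^{(k)}-\mu^*)$, and let $e'$ be its next value. The positive part is 1-Lipschitz, so

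$$\|e'\|^2\le\|(I-H)e\|^2\le\|e\|^2-(2-\theta)\,e^THe.$$

By (2), $e^THe\ge\sum_i(x_i-x_i^*)^2/d_i^2$. Summing over $k$ proves convergence. □

***Lemma 3.2:*** *Let $H_U$ be the part of $H$ contributed by a set $U$ of users. For any positive rate vector $\hat x$, with loads $\hat y=A\hat x$,*

$$\|H_U\|\le\max_{i\in U}\ \frac{S_i}{\hat x_i}\sum_{l\in i}\gamma_l\hat y_l.$$

*Proof:* Call the maximum $\lambda$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in U}S_i\Big(\sum_{l\in i}\sqrt{\gamma_l}\,v_l\Big)^2\le\lambda\sum_{i\in U}\hat x_i\sum_{l\in i}\frac{v_l^2}{\hat y_l}\le\lambda\|v\|^2.\qquad\square$$

Taking $\hat x=x^*$, and using (2) and $Ax^*\le c$, gives

$$\|H_U\|\le\max_{i\in U}\Theta_ix_i. \tag{3}$$

### B. The Square-Root Condition

Bound (3) is weak for users with high current rates. But such a user has a low route price, so its links cannot have been heavily overloaded one iteration earlier. We therefore apply Lemma 3.2 to these users with the previous rates as weights.

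***Proposition 3.1:*** *For each user, take $\rho_i=1+\Theta_id_i$ or, if $\eta_i<4$, optionally $\rho_i=4/(4-\eta_i)$. If*

$$\Theta_i\,\rho_i\,x_i^*<\tfrac12\quad\text{for all }i, \tag{4}$$

*then $x^{(k)}\to x^*$ from every initial price vector.*

*Proof:* We first show that $x_i^{(k)}\le\rho_ix_i^{(k-1)}$. In one iteration $u_i$ falls by at most $\Theta_i$. Hence $1/x_i^{(k-1)}\le1/x_i^{(k)}+\Theta_i$, which proves the claim for the first choice of $\rho_i$.

For the second choice, write $x=x_i^{(k-1)}$. The claim is trivial if $x=d_i$. Otherwise $u_i^{(k-1)}=1/x$, and every link on the route had load at least $x$. Thus

$$u_i^{(k)}\ge\frac1x\Big(1-\frac1{B_i}\sum_{l\in i}\gamma_l\,x(c_l-x)\Big)\ge\frac{1-\eta_i/4}{x},$$

which again proves the claim.

Now fix $k\ge1$. By (3), the users with $\Theta_ix_i^{(k)}\le1$ contribute a matrix of norm at most 1 to $H^{(k)}$.

Every other user has $u_i^{(k)}\le1/x_i^{(k)}<\Theta_i$. Since $\mu_l^{(k)}\ge\gamma_l(y_l^{(k-1)}-c_l)$, such a user satisfies

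$$\frac1{B_i}\sum_{l\in i}\gamma_ly_l^{(k-1)}\le u_i^{(k)}+\Theta_i<2\Theta_i.$$

Also, $S_i/x_i^{(k-1)}\le\rho_ix_i^*/B_i$. Applying Lemma 3.2 to these users with $\hat x=x^{(k-1)}$, and adding the two parts, we obtain

$$\|H^{(k)}\|\le1+2\max_i\Theta_i\rho_ix_i^*<2.$$

Lemma 3.1 completes the proof. □

*Proof of Theorem 2.1, parts 1) and 3):* In part 1), $\Theta_i\le\gamma hC\le1/(3R)$. If $R=\sqrt{\xi D}$, then $\xi\le R$, and the first choice of $\rho_i$ bounds the left side of (4) by $1/3+1/9$. If $R=C$, then $\eta_i\le1/3$, and the second choice bounds it by $4/11$.

In part 3), choose $\theta$ with $\gamma hC\xi<\theta<2$. By (3) and continuity of the rates, $\|H\|\le\theta$ on a ball around $\mu^*$. By Lemma 3.1, the iterates stay in this ball and the rates converge. □

*Remark 3.1:* Since $x_i\le d_i$, Lemma 3.1 also gives convergence whenever $\gamma\|A\,\mathrm{diag}(d_ix_i^*/B_i)A^T\|<2$. On each individual network this contains the Lipschitz condition, which has $d_i^2$ in place of $d_ix_i^*$.

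*Remark 3.2:* We have $\Theta_ix_i^*\le\eta_i$, so (4) holds when every $\eta_i<4/9$. Each link may therefore use any gain $\gamma_l<4/(9hc_l^2)$. It needs only its own residual capacity and a hop bound, and $K$ need not be broadcast.

*Remark 3.3:* Take one link and $N\ge4$ users, with $c_1=d_i=B_i=1$. Suppose the population has just quadrupled, so that the price is $N/4$ and its target is $N$. Until the price reaches $N/2$, each step adds between $\gamma$ and $3\gamma$. This takes at least $N^2/24$ steps if $\gamma<2/K$. The gain $\sqrt N/3$ satisfies (4) and takes at most $\lceil3\sqrt N/4\rceil$ steps.

## IV. A NETWORK THAT OSCILLATES

### A. Model

All capacities and budgets equal 1. Let $p,q,J,n$ be positive integers, and let $P>1$. The network has two sides, each made of $q$ blocks of $p$ links.

- Each side has $J$ *local users*. They have peak $P/J$ and cross all $pq$ links of that side.
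- For each $j\le q$ there are $n$ *cross users*. They have peak $1/n$ and traverse block $j$ of both sides.

Put $M=nq/J$ and $\eta=\gamma pq/J$. We say that the network is in *state* $(a,b)$ if every link price is $Ja/(pq)$ on the first side and $Jb/(pq)$ on the second. The cross users then put a load $w=\min\{1,M/(a+b)\}$ on each link. Recursion (1) becomes

$$a'=\big[a+\eta\,(\min\{P,1/a\}+w-1)\big]^+, \tag{5}$$

with the same equation for $b$. The state $a=b=1+M/2$ is fixed, so a local user has fair rate

$$\frac1{J+nq/2}. \tag{6}$$

The oscillation arises as follows. A high price on one side suppresses the cross traffic. The other side is then underloaded, and its price falls until it overshoots to zero. Its local users send at peak rate for one step, its price jumps, and the two sides exchange roles.

### B. The Limit Cycle

Let $4<\eta\le8$, and set

$$w_0=\frac12-\frac2\eta,\qquad \sigma=2+\frac\eta4,\qquad T=1+\Big\lceil\frac M{\sigma w_0}\Big\rceil.$$

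Then $0<w_0\le1/4$, $3<\sigma<\eta$, and $T\ge2$. Moreover,

$$\eta\,(1-1/a-w)\in[\sigma,\eta]\qquad\text{if }a\ge4\text{ and }0\le w\le w_0. \tag{7}$$

***Proposition 4.1:*** *There is $P\in(1,2T]$ for which (1) has an orbit of period $2T$ with nonconstant rates. It attracts all nearby price vectors, including those that are not states.*

*Proof:* For $s\in[\sigma,\eta]^{2T-2}$, define

$$a_{2T}=0,\qquad a_{2T-1}=2,\qquad a_j=a_{j+1}+s_j\quad(1\le j\le2T-2),$$

and read indices modulo $2T$. One of $j$ and $j+T$ lies in $\{1,\dots,T\}$, so

$$a_j+a_{j+T}\ge a_T\ge2+(T-1)\sigma.$$

Hence $w_j:=M/(a_j+a_{j+T})<w_0$. By (7), the continuous map with coordinates $\eta(1-1/a_j-w_j)$, $1\le j\le2T-2$, sends the cube into itself. Let $s$ be a fixed point, which exists by Brouwer's theorem. Set

$$P=1-w_{2T}+a_1/\eta.$$

Since $\eta/4<a_1\le2+(2T-2)\eta$, we have $1<P\le2T$.

With $w=w_j$, equation (5) sends $a_j$ to $a_{j+1}$ for every $j$:

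- For $j\le2T-2$, this is the fixed point equation.
- For $j=2T-1$, the expression in brackets equals $\eta(w_j-w_0)<0$.
- For $j=2T$, it is the definition of $P$.

Since $w_{j+T}=w_j$, the states $(a_j,a_{j+T})$ form a periodic orbit. The total local rate on a side takes both values $1/2$ and $P$.

We next prove attraction. On the orbit, no user is at the corner of $g_i$, and no bracket in (1) is exactly zero. The update is therefore continuously differentiable near each orbit point, with Jacobian $\Pi(I-Q)$. Here $\Pi$ sets to zero the coordinates whose brackets are negative. The matrix $Q$ is the sum of $\gamma x_i^2A_iA_i^T$ over users below their peaks, where $A_i$ is column $i$ of $A$.

When a side has value 2, its local users contribute only to rows deleted by $\Pi$. We may therefore omit them from $Q$. When it has value 0, they contribute nothing. Otherwise its value $a$ is at least $2+\sigma$, and they contribute $\eta/a^2$ to each row sum on that side. The cross users contribute $2\eta w/(a+b)$. Thus every row sum is at most

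$$\frac{\eta}{(4+\eta/4)^2}+\frac{\eta-4}{4+\eta/4}\le\frac14+\frac23<1.$$

Since $Q$ is positive semidefinite with nonnegative entries, its eigenvalues lie in $[0,1)$.

Each factor $I-Q$ or $\Pi$ is therefore nonexpansive, and preserves the norm only of vectors that it fixes. During one period, each side is deleted once by a projection. No nonzero vector is fixed by both projections, so the product of the Jacobians has norm less than 1. The $2T$-th iterate of (1) is thus a strict contraction on a small ball around an orbit point. □

### C. Failure from Zero Prices

***Proposition 4.2:*** *Let $\varepsilon>0$. The network of Proposition 4.1 can be enlarged so that the rates fail to converge from $\mu^{(0)}=0$, while the original fair rates change by less than $\varepsilon$. It suffices to add one link of capacity 1 and finitely many users, each with unit budget, peak at most $1/n$, and at most two hops.*

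*Proof:* Suppose $a',b'\ge2$ and $M/(a'+b')<w_0$. By (7) and Brouwer's theorem on $[\sigma,\eta]^2$, the state $(a',b')$ has a preimage under (5) in which both coordinates are larger by at least $\sigma$. Repeating this from $(a_1,a_{T+1})$ gives a state $(\bar a,\bar b)$, with $\bar a,\bar b>\eta P$, whose trajectory enters the cycle.

Add the new link. For each original link, add users that cross only it and the new link. Let their peaks be at most $1/n$, with sum $\bar a/\eta-P$ on the first side and $\bar b/\eta-P$ on the second. At zero prices, the original users put a load $P+1$ on each original link. The first iteration therefore takes the original links exactly to $(\bar a,\bar b)$.

Finally, add $Z>n$ users of peak $1/n$ who cross only the new link. This link is overloaded whenever its price is below $Z$, and its price falls by at most $\gamma$ per step. For all $k\ge1$, its price is thus at least

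$$\min\{\gamma(Z/n-1),\ Z-\gamma\}.$$

As $Z\to\infty$, the added load on the original links tends to zero uniformly in $k\ge1$.

The original prices then follow the original recursion with uniformly small errors. That recursion is Lipschitz, and its $2T$-th iterate is a strict contraction near the cycle. For large $Z$, after a finite transient, the prices therefore track the cycle forever within any prescribed distance. Hence the local rates do not converge.

At a fixed point of the enlarged network, the new price is at least $Z$. An original link with positive price is full, so its price is at most its number of users, which does not depend on $Z$. Every limit of the original prices as $Z\to\infty$ is therefore a fixed point of the original recursion. This proves the claim on fair rates. □

### D. Choice of Parameters

*Proof of Theorem 2.1, part 2):* Choose units in which $C=1$, and put $n=\lfloor2/\xi\rfloor\ge1/\xi$. The cross users and the added users have peaks at most $\xi\le D$. The fair rate (6) is at most $2/(n+2)<\xi$. For small $\varepsilon$, both networks therefore have all fair rates at most $\xi$.

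Take

$$q=1,\qquad p=\lfloor h/2\rfloor\ge h/3,\qquad \eta=8,\qquad J=\lceil5/R\rceil\le6/R.$$

Every route has at most $h$ links. Since $\sigma w_0=1$, we have $P\le2M+4$. Using $R^2\le\xi D$ and $R\le D$, the local peak satisfies

$$\frac PJ\le\frac{2n}{J^2}+\frac4J\le\frac{4R^2}{25\xi}+\frac{4R}5\le D.$$

Both networks thus belong to the class. Their gain is $8J/p\le144/(hR)$, and Remark 2.1 covers all larger gains. □

## V. TWO EXACT THRESHOLDS

When the fair rates are unrestricted, we can also let the links keep their own clocks. In the *asynchronous* recursion, an arbitrary subset of links applies (1) at each iteration, using the current loads. The other prices are unchanged. We assume that every link updates at least once in every window of some fixed length.

***Proposition 5.1:*** *Suppose $N(i)\le h$, $c_l\le C$, and $d_i\le D$ for all $i$ and $l$. If $\gamma hC\min\{C,D\}<2$, then the asynchronous recursion satisfies $x^{(k)}\to x^*$ from every initial price vector.*

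The Appendix contains the proof.

*Proof of Theorem 2.2:* The lower bound in 1) is a special case of Proposition 5.1. For the upper bound, suppose that $n=C/E$ is an integer and $\gamma hCE>2$. Then $c_0:=\sqrt{2n/(\gamma h)}<C$.

Let $n$ users with unit budgets and peak $E$ share $h$ links of capacity $c\in(c_0,C)$, all with the same price. Write the route price as $na/c$. While the users are below their peaks,

$$a'=[a+\eta(1/a-1)]^+,\qquad \eta=\gamma hc^2/n>2.$$

This map exchanges the two points $1/(1\pm r)$, where $r=\sqrt{1-2/\eta}$. The corresponding rates $(1\pm r)c/n$ are below $E$ when $c$ is close to $c_0$. Hence $\gamma$ is not safe.

For 2), let $\eta=\gamma hC^2<4$. With the second choice of $\rho_i$, condition (4) holds if

$$\frac{\eta\,\xi}{C}\cdot\frac4{4-\eta}<\frac12,$$

that is, if $\eta<4/(1+8\xi/C)$.

Conversely, take $C=1$, $p=J=1$, $q=h$, and $n=\lfloor2/\xi\rfloor$ in Proposition 4.1. As in Section IV-D, this network is in $\mathcal N(h,1,\infty,\xi)$. It can be made to oscillate for every $\gamma h\in(4,8]$, and Remark 2.1 covers larger gains. □

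## VI. CONCLUSION

For synchronous updates without delay and $h\ge2$, the gain in the algorithm of [13] can be taken of order $1/(hC\min\{C,\sqrt{\xi D}\})$, and in the worst case no larger. The number of users plays no part in this limit. When fair rates are small relative to capacities and peak rates, the limit is set by a large oscillation that local analysis does not detect.

The constants $1/3$ and $144$ have not been optimized, and the exact constant in the square-root range remains open. Our asynchronous result covers only gains below $2/(hC\min\{C,D\})$. We have not treated delayed or noisy measurements.

## APPENDIX

We prove Proposition 5.1. The dual objective need not improve at each step, so we modify it where a single user's rate exceeds $C$. The modification uses a linear fractional reflection, in the spirit of Cull's enveloping method [4]. We pass from one link to a network by De Pierro's convex splitting [5].

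Choose units in which $\min\{C,D\}=1$. Then $\gamma h=2\theta/C$ for some $\theta\in(0,1)$.

***Lemma A.1:*** *From some iteration on, $x_i\le5/4$ for all $i$.*

*Proof:* Only the case $C=1<D$ needs proof. If $x_i\ge1$, no price on the route falls. While $x_i>5/4$, each update on the route raises a price by at least $\gamma/4$, so this phase ends.

If $x_i<1$, then either $x_i=d_i$ and the rate cannot rise, or $u_i=1/x_i$. In the latter case the next value of $u_i$ is at least

$$1/x_i+2(x_i-1)\ge2\sqrt2-2>4/5.$$

Thus the bound persists once it is reached. □

Define

$$\omega(x)=\begin{cases}x,&0<x\le1,\\[2pt] 1+\dfrac{(x-1)x^2}{(2-x)^2},&1\le x\le5/4,\end{cases}$$

and let $\omega(x)=\omega(5/4)$ for $x>5/4$. This function is nondecreasing and Lipschitz. On $(0,5/4]$, the ratio $\omega(x)/x$ is nondecreasing and at least 1, since for $x\ge1$ it equals $1+(1-1/x)(x^2/(2-x)^2-1)$.

***Lemma A.2:*** *Let $0<x\le5/4$ and $x\ne1$. The average of $\omega(1/u)$ for $u$ between $1/x$ and $1/x+2(x-1)$ is at most 1 if $x<1$, and at least 1 if $x>1$.*

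*Proof:* The substitutions $u=1/(1\pm t)$ give

$$W(x):=\int_1^{1/x}\big(1-\omega(1/u)\big)\,du=\int_0^{|x-1|}\frac{t\,dt}{(1-t)^2}.$$

Define $x'$ by $1/x'=1/x+2(x-1)$. Then $0<x'<5/4$ and

$$|x'-1|=|x-1|\,\frac{2|2x-1|}{1+(2x-1)^2}\le|x-1|.$$

Hence $W(x')\le W(x)$, which is the claim. □

Let $\Phi_i(u)=\int_0^u\omega(g_i(s))\,ds$. This function is concave on $\mathbb R$ and has a Lipschitz derivative. At given prices, define

$$F_l(\delta)=c_l\delta-\sum_{i\in l}\big[\Phi_i(u_i+\delta)-\Phi_i(u_i)\big].$$

***Lemma A.3:*** *If all $x_i\le5/4$ and $z=(y_l-c_l)/C$, then $F_l(2z)\le0$.*

*Proof:* Drop the index $l$, and assume $z\ne0$. Let $m_i$ be the average of $\omega(g_i(u_i+s))$ for $s$ between $0$ and $2z$. Then $F(2z)=2z(c-\sum_im_i)$.

*Case $z<0$.* Put $\beta=1+z\in(0,1)$. If $x_i\le\beta$ and $s\in[2z,0]$, then

$$g_i(u_i+s)\le\frac{x_i}{1+sx_i}\le\frac{x_i}\beta\cdot\frac{\beta}{1+s\beta}.$$

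The last factor lies in $(0,5/4]$. The monotonicity of $\omega(x)/x$ and Lemma A.2 at $\beta$ give $m_i\le x_i/\beta$.

If $C=1$, every user has $x_i\le y=c+z\le\beta$. So $x_i>\beta$ forces $D=1$, and then $m_i\le1<x_i/\beta$. In all cases,

$$\sum_im_i\le\frac{c+zC}{1+z}\le c.$$

*Case $z>0$.* Now $g_i(u_i+s)\ge x_i/(1+sx_i)$. Averaging and using convexity,

$$m_i\ge\frac{\ln(1+2zx_i)}{2z}\ge\frac{x_i}{1+zx_i}. \tag{8}$$

If $m_i\ge x_i/(1+z)$ for every user, then $\sum_im_i\ge(c+zC)/(1+z)\ge c$, as required. By (8), this holds when all $x_i\le1$.

It also holds when $z\ge1$, because $\ln(1+t)/t$ decreases and

$$\ln(1+5z/2)\ge\frac{5z/2}{1+z}\qquad(z\ge1).$$

This inequality is true at $z=1$, since $\ln3.5>1.25$. For $z\ge1$ the left side has the larger derivative.

It remains to treat $z<1$ when some user, say user 1, has $x_1=1+v>1$. Then $C=1$. Let $r=y-x_1\ge0$ and $\nu=z-v=r+1-c$, so that $r\le\nu<1$. By (8), the other users contribute at least $r/(1+z\nu)$ to $\sum_im_i$.

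For user 1, apply Lemma A.2 on $[0,2v]$ and convexity on $[2v,2z]$. With $\zeta=v^2/(1+v)$, this gives $zm_1\ge v+\nu/(1+z+\zeta)$. Hence

$$1-m_1\le\frac{\nu(z+\zeta)}{z(1+z+\zeta)}\le\frac{\nu}{1+z\nu}.$$

The second inequality follows from $\zeta\le z(z+\zeta)(1-\nu)$. That bound holds because $\zeta\le v^2$ and

$$z^2(1-\nu)-v^2=\nu(z+v-z^2)\ge0.$$

We conclude that $\sum_im_i\ge1-(\nu-r)/(1+z\nu)\ge1-(\nu-r)=c$. □

*Proof of Proposition 5.1:* Consider iterations late enough for Lemma A.1 to apply, and let $\Delta_l$ be the change in $\mu_l$. With $z$ as in Lemma A.3, we have $h\Delta_l=2z\tau$ for some $\tau\in[0,\theta]$. This includes links that do not update and links whose price is clipped at zero.

The function $f(\tau)=F_l(2z\tau)$ is convex, with $f(0)=0$ and $f(1)\le0$. We also have

$$f'(0)=2z\Big(c_l-\sum_{i\in l}\omega(x_i)\Big)\le-2z^2.$$

For $z>0$ this uses $\omega(x)\ge x$. For $z<0$, all rates on the link are at most 1, so $\omega(x_i)=x_i$.

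Let $\Lambda>0$ be a Lipschitz constant for all the $F_l'$, uniform in the prices, and put $\tau_0=\min\{\theta,1/(2\Lambda)\}$. For $\tau\le\tau_0$,

$$f(\tau)\le-2z^2\tau+2\Lambda z^2\tau^2\le-z^2\tau.$$

For $\tau_0\le\tau\le\theta$, convexity on $[\tau_0,1]$ gives $f(\tau)\le-(1-\theta)\tau_0z^2$. Thus $F_l(h\Delta_l)\le-\kappa\Delta_l^2$ for a constant $\kappa>0$.

Let $V(\mu)=\sum_lc_l\mu_l-\sum_iB_i\Phi_i(u_i)$. The change in $u_i$ is a sum of the numbers $h\Delta_l$, $l\in i$, with weights $1/(hB_i)$. These weights total at most 1. By concavity of $\Phi_i$,

$$V(\mu+\Delta)-V(\mu)\le\frac1h\sum_lF_l(h\Delta_l)\le-\frac\kappa h\|\Delta\|^2.$$

The prices are bounded: their increments are bounded, and $\mu_l$ cannot rise while $\mu_l\ge\sum_iB_i/c_l$. Hence $V$ is bounded below along the trajectory, and $\Delta\to0$.

Since each link updates in every window of a fixed length, continuity shows that every limit point of the prices is a fixed point of (1). All fixed points give the rates $x^*$, so $x^{(k)}\to x^*$. □
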